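# A Short Proof of the Comparison Between Two Radius Margin Bounds for L2-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radius margin bounds are used to select the parameters of support vector machines (SVM). For L2-SVM, the usual bound contains the squared radius $\tilde R^2$ of the data under the kernel matrix $K+I/C$. In (Chung et al., 2003), it was proved that replacing $\tilde R^2$ by $R^2+0.5/C$, where $R$ is the radius under $K$, tightens the bound, and that the ratio of the two bounds decreases with $C$. That proof uses optimality conditions, a lemma on the dual solution, and a differentiability theorem for optimal values. In this paper, we give a proof of a few lines which needs none of them. We write the ratio as a maximum of nonnegative combinations of elementary fractions, one for each pair of data, and observe that every fraction is monotone. The argument holds for any kernel and also shows where the decrease is strict.

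## 1 Introduction

The accuracy of a support vector machine (SVM) (Vapnik, 1998) is sensitive to its parameters. One way to choose them is to minimize an upper bound of the leave-one-out (loo) error. Different bounds select different parameters, so it is useful to know how the bounds are related.

We begin with the notation. Let $x_1,\ldots,x_l\in\mathbb R^n$ be training data with labels $y_i\in\{1,-1\}$. Both classes are present, so $l\ge2$. For a feature map $\phi$, let $K_{ij}=\phi(x_i)^T\phi(x_j)$. The main example is the RBF kernel $K_{ij}=e^{-\|x_i-x_j\|^2/(2\sigma^2)}$. For $C>0$, L2-SVM solves

$$
\begin{aligned}
\min_{w,b,\xi}\quad & \frac12w^Tw+\frac C2\sum_{i=1}^l\xi_i^2\\
\text{subject to}\quad & y_i(w^T\phi(x_i)+b)\ge1-\xi_i,\quad i=1,\ldots,l.
\end{aligned}
$$

This is a hard-margin SVM with kernel matrix $K+I/C$, whose weight vector satisfies $\|\tilde w\|^2=\|w\|^2+C\|\xi\|^2>0$. Let

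$$
B=\Big\{\beta\in\mathbb R^l \;\Big|\; \beta_i\ge0,\ \sum_{i=1}^l\beta_i=1\Big\},
$$

and define

$$
R^2=\max_{\beta\in B}\Big(\sum_{i=1}^l\beta_iK_{ii}-\beta^TK\beta\Big), \tag{1.1}
$$

$$
\tilde R^2=\max_{\beta\in B}\Big(\sum_{i=1}^l\beta_i\big(K_{ii}+\frac1C\big)-\beta^T\big(K+\frac IC\big)\beta\Big). \tag{1.2}
$$

For the RBF kernel, $K_{ii}=1$, and these are problems (1.3) and (1.11) of (Chung et al., 2003). Their values are the squared radii of the smallest spheres enclosing the data in the two feature spaces (Vapnik, 1998), but our proofs use only the definitions above.

The radius margin (RM) bound is $loo\le4\tilde R^2\|\tilde w\|^2$ (Vapnik and Chapelle, 2000). (Chapelle et al., 2002) minimized it by gradient methods. (Chung et al., 2003) derived the alternative $loo\le4(R^2+0.5/C)\|\tilde w\|^2$. Their Theorem 1 compares the two bounds, and they use it to explain why the tighter one may select too small a $C$. They credit Chapelle with helping to remove an assumption from this theorem. The proof in their Appendix A is the only earlier one that we know.

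We consider two questions:

1. Can the two bounds be compared without studying the optimal solutions of (1.1) and (1.2)?

   In Section 2, we show that it is enough to consider one pair of data at a time.

2. When is the ratio of the two bounds strictly decreasing?

   (Chung et al., 2003) give the sufficient condition $R^2>1/2$ for the RBF kernel. In Section 3, we show that for any $R>0$, the decrease is strict as long as the two bounds differ.

## 2 Comparison of the Two RM Bounds

Denote the ratio of the two bounds by

$$
\rho(C)\equiv\frac{\tilde R^2}{R^2+0.5/C}.
$$

The following result is Theorem 1 of (Chung et al., 2003), where it is stated for the RBF kernel with fixed $\sigma^2$.

**Theorem 1** *For any fixed kernel, $\rho(C)$ is monotonically decreasing (that is, non-increasing) on $(0,\infty)$, and*

$$
\Big(R^2+\frac{0.5}{C}\Big)\|\tilde w\|^2\le\tilde R^2\|\tilde w\|^2\quad\text{for all } C>0.
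$$

*If $R>0$, then $\rho(C)\to1$ as $C\to\infty$.*

The complete proof is in Appendix A. It rests on the identity

$$
\rho(C)=\max_{\beta\in B}\sum_{i\ne j}\beta_i\beta_j\Big(2-\frac{2R^2-d_{ij}}{R^2+0.5/C}\Big), \tag{2.1}
$$

where sums over $i\ne j$ run over ordered pairs and

$$
d_{ij}\equiv\frac{K_{ii}+K_{jj}}2-K_{ij}=\frac12\|\phi(x_i)-\phi(x_j)\|^2\ge 0.
$$

For the RBF kernel, $d_{ij}=1-K_{ij}$. Two points in a ball are at most a diameter apart, so $2R^2-d_{ij}\ge0$. Hence no term of (2.1) can increase with $C$.

The ingredients are classical. Writing a variance as a weighted sum of squared pairwise distances is Lagrange's identity, and its use for enclosing balls is familiar from proofs of the theorems of (Jung, 1901) and (Kirszbraun, 1934). For the squared radius as a maximal variance, see (Lim and McCann, 2020), and for its relation to the quadratic form of a distance matrix, see (Huntsman, 2025). The diameter inequality also appears in (Chung et al., 2003), where it is used to bound the components of an optimal $\beta$. What we add is to divide by $R^2+0.5/C$ inside the maximum and apply this inequality to each term.

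## 3 Strict Monotonicity and the Selected $C$

If $l=2$, the maxima in (1.1) and (1.2) are attained at $\beta=(1/2,1/2)$. Then $R^2=d_{12}/2$ and $\tilde R^2=R^2+0.5/C$ for every $C$. Thus, in Theorem 1, the constant $0.5$ cannot be enlarged, and the decrease need not be strict. From (2.1), we can see that for $R>0$ strictness fails only where the two bounds coincide.

**Theorem 2** *Assume $R>0$. If $C<C'$ and $\rho(C)>1$, then $\rho(C)>\rho(C')$.*

The proof is given in Appendix B.

This result can be combined with the argument of Theorem 2 in (Chung et al., 2003) to order the selected parameters. Assume $R>0$ and let $f(C)=(R^2+0.5/C)\|\tilde w\|^2$. Suppose that, over the same set of candidates, $C_1$ minimizes $\rho f=\tilde R^2\|\tilde w\|^2$ and $C_2$ minimizes $f$. If the two bounds differ at $C_1$, then $C_2\le C_1$. Otherwise, Theorem 2 and $0<f(C_2)\le f(C_1)$ would give

$$
\rho(C_2)f(C_2)<\rho(C_1)f(C_1),
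$$

which contradicts the choice of $C_1$.

## 4 Discussion and Conclusion

The proof of Theorem 1 in (Chung et al., 2003) has four steps:

1. The Karush-Kuhn-Tucker conditions of the enclosing sphere problem and a convex hull argument show that an optimal $\beta$ satisfies $\beta^T\beta\le1/2$.
2. The uniqueness of the optimal solution and a perturbation theorem of (Bonnans and Shapiro, 1998) give the existence and the value of $\partial\tilde R^2/\partial C$.
3. The derivative of $\rho$ is expanded in the optimal solutions of both (1.1) and (1.2), bounded by comparing these solutions, and factored so that step 1 determines its sign.
4. The limit $C\to\infty$ gives the inequality between the bounds.

Our proof keeps the last step. It replaces the first three by rewriting the objective function and evaluating it at a vector with two entries equal to $1/2$. This is possible because the sum in (2.1) is monotone for every feasible $\beta$, so we need not know which $\beta$ is optimal or how it changes with $C$.

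## A Proof of Theorem 1

Since $\sum_i\beta_i=1$, the objective function of (1.1) equals

$$
\sum_{i,j}\beta_i\beta_j\Big(\frac{K_{ii}+K_{jj}}2-K_{ij}\Big)=\sum_{i\ne j}\beta_i\beta_jd_{ij}.
$$

Replacing $K$ by $K+I/C$ adds $1/C$ to each $d_{ij}$ with $i\ne j$. Therefore,

$$
R^2=\max_{\beta\in B}\sum_{i\ne j}\beta_i\beta_jd_{ij}
\qquad\text{and}\qquad
\tilde R^2=\max_{\beta\in B}\sum_{i\ne j}\beta_i\beta_j\Big(d_{ij}+\frac1C\Big). \tag{A.1}
$$

Taking $\beta_i=\beta_j=1/2$ in the first maximum gives $d_{ij}\le2R^2$. Hence each fraction

$$
\frac{d_{ij}+1/C}{R^2+0.5/C}=2-\frac{2R^2-d_{ij}}{R^2+0.5/C} \tag{A.2}
$$

is non-increasing in $C$. By (A.1), $\rho(C)$ is the maximum over $\beta\in B$ of the sum of these fractions with weights $\beta_i\beta_j\ge0$. This proves (2.1) and shows that $\rho$ is non-increasing.

It remains to show $\rho\ge1$. From (A.1), $R^2\le\tilde R^2\le R^2+1/C$. Thus, if $R>0$, then $\rho(C)\to1$ as $C\to\infty$, and $\rho\ge1$ by monotonicity. If $R=0$, taking $\beta_1=\beta_2=1/2$ in the second maximum gives $\tilde R^2\ge0.5/C$, so again $\rho\ge1$. $\square$

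## B Proof of Theorem 2

By Theorem 1, it suffices to show that $\rho(C)=\rho(C')$ implies $\rho(C)\le1$. Let $r_{ij}(C)$ denote the fraction (A.2), and let $\beta$ attain the maximum in (2.1) at $C'$. Then

$$
\rho(C)\ge\sum_{i\ne j}\beta_i\beta_jr_{ij}(C)\ge\sum_{i\ne j}\beta_i\beta_jr_{ij}(C')=\rho(C'),
$$

where the second inequality holds term by term. If $\rho(C)=\rho(C')$, then $r_{ij}(C)=r_{ij}(C')$ whenever $i\ne j$ and $\beta_i\beta_j>0$. By (A.2), all such pairs have $d_{ij}=2R^2$ and $r_{ij}=2$.

If $\beta$ had three or more positive components, putting weight $1/3$ on each of three such indices in (A.1) would give

$$
R^2\ge6\cdot\frac19\cdot2R^2=\frac43R^2,
$$

which is impossible as $R>0$. Hence $\beta$ vanishes outside two indices $p\ne q$, and

$$
\rho(C)=\rho(C')=4\beta_p\beta_q\le(\beta_p+\beta_q)^2=1. \qquad\square
$$
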